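\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ch}{\mathcal H}
\newcommand{\cn}{\mathcal N}
\newcommand{\cx}{\mathcal X}
\newcommand{\cd}{\mathcal D}
\newcommand{\reals}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\cube}{\mathbb Q}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bd}{\boldsymbol\delta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bg}{\boldsymbol\gamma}
\newcommand{\rep}{\mathrm{rep}}
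\newcommand{\fat}{\mathrm{Fat}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\Sc}{\mathrm{Sc}}
\newcommand{\sign}{\mathrm{sign}}
\DeclareMathOperator*{\E}{\mathbb E}

\title{Tight Robust Generalization Bounds for Neural Networks\\ via Descriptions around the Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider constant-depth networks of width $d$ on inputs of norm at most $\sqrt d$, with the sigmoid or the softplus activation, whose weights are within Frobenius distance $R$ of reference matrices. Assume that all spectral norms are $O(1)$. Daniely and Granot showed that such a network can be approximately described on any sample with $\tilde O(dR^2)$ bits.

We ask what it costs to make the description valid {\em around} the sample, on balls of radius $\tau$. For depth at least three, $\tau\le\sqrt d/\ln^2d$ and worst-case reference matrices, the answer is
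\[
\tilde\Theta\left(\min\left\{d^2,\; dR^2(1+\tau^2)\right\}\right)
\]
bits. The same quantity, divided by $\epsilon^2$, is the sample complexity of uniform convergence of the adversarially robust loss. This holds for Euclidean perturbations of size $\tau$, for $\ell_\infty$ perturbations of size $\tau/\sqrt d$, and for everything in between. Thus robustness is essentially free at polylogarithmic radii, where earlier bounds were no better than the number of parameters. On the other hand, changing each input coordinate by $1/\ln^2d$ raises the sample complexity of a unit Frobenius ball from $\tilde O(d)$ to $\tilde\Omega(d^2)$.

For the lower bound, we store in the weights many more bits than a smooth network is able to read. The adversary reads them instead, and the network verifies the adversary's answer.
\end{abstract}

\tableofcontents

\section{Introduction}

We study how far from the sample a short description of a neural network can reach. Let the inputs be vectors in $\reals^d$ of norm at most $\sqrt d$, and let $\rho$ be the sigmoid $\frac{e^x}{1+e^x}$ or the softplus $\ln(1+e^x)$. For reference matrices $W_i^0$ of spectral norm $O(1)$ and a constant depth $t$, consider the networks of width $d$
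\[
\cn=\left\{W_t\circ\rho\circ\cdots\circ\rho\circ W_1:\ \|W_i-W_i^0\|\le O(1),\ \|W_i-W_i^0\|_F\le R\right\}.
\]
Daniely and Granot \cite{DG} proved that $\cn$ has approximate description length $\tilde O(dR^2)$, and therefore sample complexity $\tilde O(dR^2/\epsilon^2)$. This saves a factor of $d$ over the bound that follows from \cite{BFT}, and it is smaller than the number of parameters when $R^2\ll d$. Later work treats Lipschitz activations at depth two \cite{DG2}, or with zero reference matrices \cite{Shamir}.

The descriptions in \cite{DG} are tied to a finite set $A$ of inputs. They contain a {\em seed}, which approximates the input of every neuron at every point of $A$, and whose length grows with $\log|A|$. What does such a description say about points near $A$? The question matters when the inputs are perturbed by an adversary, since the loss at $\x$ then depends on the behavior of the network on a whole ball around $\x$.

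One can replace each ball by a net, as in \cite{MLK}. The net has $2^{\Omega(d)}$ points, so the factor of $d$ that was saved is lost again, already for constant radii. The robust PAC-Bayes bound of \cite{XSL} is also of order $d^2R^2$ in this normalization. Xiao, Sun, Long and Su \cite{XSLS} proved a robust bound that matches the entry-wise $\ell_1$ version of \cite{BFT}, and concluded that robust and standard generalization have nearly the same complexity. For the class $\cn$, however, the standard bound that they match is far from tight. As far as we know, no earlier robust bound for $\cn$ improves on counting parameters. The lower bounds for norm-bounded networks that we know of come from linear functions or single neurons \cite{YRB,AFM}, and show no gap at radii below $\sqrt d$.

Is there a gap, then? We show that there is, and we determine it. At radius $\tau$, both the description length and the sample complexity of uniform convergence are multiplied by $1+\tau^2$, until they reach the number of parameters. For an adversary that may change each coordinate by $\alpha\le1/\ln^2d$, the sample complexity is
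\[
\tilde\Theta\left(\frac{\min\{d^2,\ dR^2+\alpha^2d^2R^2\}}{\epsilon^2}\right).
\]
The upper bound holds for all reference matrices and for all the activations treated in \cite{DG}. The lower bound holds for the sigmoid and the softplus, from depth three on, around reference matrices that we construct. For $R=O(1)$ depth two suffices. We also obtain a smaller polynomial gap, $d^{5/4}$ against $d$, for depth two networks with zero reference matrices and constant Frobenius norms.

Our lower bounds concern uniform convergence, and the worst network that minimizes the empirical robust loss. They do not apply to every learning rule. Such failures were known for abstract classes \cite{MHS}, whereas improper rules learn VC classes robustly at the standard rate \cite{HS}. A gap of a different kind, for a fixed Gaussian model, appears in \cite{Schmidt}.

The upper bound follows quickly from \cite{DG}. A seed of accuracy $1/\tau$, together with the weights up to $1/\tau$ in spectral norm, determines the network on the balls. Most of our work goes into the lower bound. In Frobenius norm, storing $k$ bits at amplitude $1/\sqrt k$ costs as much as storing one bit at amplitude $1$. A smooth network cannot read such faint bits. But an adversary with budget $\tau\approx\sqrt k$ can write a copy of them into the input at amplitude $1$, and the network can test the copy with one inner product. This test only certifies that most of the copy is right. We therefore add a sequence of error-correcting codes that prevents the adversary from lying about the one bit that matters.

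Letting an untrusted prover replay the data, and checking it by a fingerprint, is a familiar idea in communication and streaming protocols \cite{CCM}. Our recursion resembles the nested codes of Kumar and Mon \cite{KM}. Feldman \cite{Feldman} used maximization over a code to defeat uniform convergence in convex optimization. Our task is to fit such a protocol into a smooth network whose spectral norms are all $O(1)$, although the adversary also corrupts the query, and to lose only logarithmic factors.

\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The point-wise product of two vectors is $\x\y$. Scalar functions act on vectors coordinate-wise, and $\sign(0)=1$. The notation $f\lesssim g$ means $f=O(g)$, and $\tilde O,\tilde\Omega$ hide powers of $\log(dm)$, where $m$ is the sample size. In upper bounds the hidden constants may depend on $t,r$ and $\rho$. Let
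\[
\ball_\tau=\{\bd\in\reals^d:\|\bd\|\le\tau\},\qquad \cube_\tau=\{\bd\in\reals^d:\|\bd\|_\infty\le\tau/\sqrt d\}\subset\ball_\tau,\qquad \cx=\ball_{\sqrt d}.
\]
An activation $\rho$ is {\em strongly bounded} if there is $B$ with $\|\rho^{(n)}\|_\infty\le n!B^n$ for all $n\ge1$. The sigmoid and the softplus are strongly bounded \cite{DG}. We study the classes
\[
\cn^\rho_{r,R}(W_1^0,\ldots,W_t^0)=\left\{W_t\circ\rho\circ\cdots\circ\rho\circ W_1:\ \|W_i-W_i^0\|\le r,\ \|W_i-W_i^0\|_F\le R\right\},
\]
where all dimensions are at most $d$, $\|W_i^0\|\le r$ and $R\ge1$. There are no bias terms. The output is a scalar unless stated otherwise. Increasing $R$ beyond $r\sqrt d$ does not change the class, so we assume $R=O(\sqrt d)$.

\subsection{Robust Losses and Covering Numbers}
Fix a loss $\ell$ with values in $[0,1]$ that is $1$-Lipschitz in its first argument, and a non-empty set $U\subset\reals^d$ of perturbations. The {\em robust loss} of $h$ at $(\x,y)$ is $\sup_{\bd\in U}\ell(h(\x+\bd),y)$. Let $\ell^U_\cd(h)$ and $\ell^U_S(h)$ be its averages over a distribution $\cd$ and over a sample $S$, and put
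\[
\rep^U_\cd(S,\ch)=\sup_{h\in\ch}\ \ell^U_\cd(h)-\ell^U_S(h).
\]
For a class $\ch$ of vector-valued functions, $N_\infty(\ch,m,\eta)$ is the least $N$ with the following property. For every set $A$ of at most $m$ inputs there are $N$ functions such that each $h\in\ch$ is within $\eta$ of one of them, in every coordinate and at every point of $A$.

The approximate description length of a class is, roughly, the number of bits needed to specify an unbiased estimator of any of its members with variance at most $1$ in every direction. We use it through the following consequences.

\begin{theorem}[\cite{DG}, Theorems 3.6 and 5.1, Lemmas 2.3 and 4.6]\label{thm:dg}
Let $0<\eta\le1$ and $m\ge2$.
\begin{enumerate}
\item If $\rho$ is strongly bounded and $\ch=\cn^\rho_{r,R}(W_1^0,\ldots,W_t^0)$ on $\cx$, possibly with vector outputs, then $\log N_\infty(\ch,m,\eta)\le\tilde O(dR^2)/\eta^2$.
\item If $\ch$ is the class of linear functionals of norm at most $R$ on the unit ball of $\reals^n$, then $\log N_\infty(\ch,m,\eta)\lesssim R^2\log(2nR)\log(m)/\eta^2$.
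\item Suppose that a class of $[0,1]$-valued functions has $\log N_\infty(\cdot,m,\epsilon)\le n/\epsilon^2$ for all $0<\epsilon\le1$, where $n\ge1$. Then the largest excess of a mean over the corresponding empirical mean on $m$ i.i.d.\ points has expectation $O(\sqrt{n/m}\log m)$.
\end{enumerate}
\end{theorem}

\subsection{Two Standard Tools}

\begin{lemma}[Expander codes \cite{SS}]\label{lem:code}
There are constants $q_0$ and $0<\beta<1$ such that for every even $K$ there is a $\frac K2\times K$ matrix $\Gamma_K$ over $\mathbb F_2$ with the following properties. Each row and column has at most $q_0$ ones, and $|\Gamma_K\be|\ge|\be|$ whenever $|\be|\le\beta K$. Here $|\cdot|$ is the Hamming weight.
\end{lemma}
To obtain $\Gamma_K$, take a $(c,2c)$-regular bipartite graph in which every set $I$ of at most $\beta K$ left vertices has at least $\frac34c|I|$ neighbors. At least $\frac c2|I|$ of these neighbors receive exactly one edge from $I$. Bounded values of $K$ are handled by decreasing $\beta$.

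The kernel of $\Gamma_K$ has dimension at least $K/2$. After permuting the columns, we may therefore assume that {\em every word of length $K/2$ is the first half of a codeword}, that is, of a vector in the kernel. We identify $\mathbb F_2$ with $\{\pm1\}$.

\begin{lemma}[Matrix Chernoff bound; \cite{Tropp}, Theorem 5.1.1]\label{lem:chernoff}
Let $Z$ be a matrix with $D$ independent columns $Z_i\in\reals^n$. Suppose that $\|Z_i\|^2\le a$ and $\E Z_iZ_i^T\preceq bI$. Then $\E\|Z\|^2\le2bD+a\ln n$.
\end{lemma}

\section{Descriptions around the Sample}

\begin{definition}
Let $\ch$ be a class of real functions on $\reals^d$. We denote by $N^\tau(\ch,m,\epsilon)$ the least $N$ such that for every $A\subset\cx$ of size at most $m$ there are $N$ functions, one of which approximates any given $h\in\ch$ to within $\epsilon$ on all of $A+\ball_\tau$.
\end{definition}

Our description has two parts. The first specifies the weights in spectral norm.

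\begin{lemma}\label{lem:spectral}
For $0<\eta\le1$, the $d\times d$ matrices of Frobenius norm at most $R$ can be partitioned into $\exp(\tilde O(dR^2)/\eta^2)$ cells of spectral diameter at most $4\eta$.
\end{lemma}
\begin{proof}
Let $E$ be a $\frac14$-net of the unit sphere with $|E|\le9^d$. Every matrix satisfies $\|\Delta\|\le2\max_{\bu,\bv\in E}|\langle\Delta,\bu\bv^T\rangle|$. Apply item 2 of Theorem \ref{thm:dg} to the at most $81^d$ unit vectors $\bu\bv^T\in\reals^{d^2}$.
\end{proof}

The second part specifies the inputs of the neurons on the sample. For a network $h$ with weights $W_i$, write $\z_1(\x)=W_1\x$ and $\z_{i+1}(\x)=W_{i+1}\rho(\z_i(\x))$. The next lemma needs these vectors only in $\ell_\infty$. Their Euclidean error may be as large as $\eta\sqrt d$.

\begin{lemma}\label{lem:stable}
Let $\rho$ be strongly bounded, and let $h,h'\in\cn^\rho_{r,R}(W_1^0,\ldots,W_t^0)$. Suppose that $\|W_i-W_i'\|\le\eta$ and $\|\z_i(\x)-\z_i'(\x)\|_\infty\le\eta$ for all $i\le t$. Then for every $\bd$,
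\[
|h(\x+\bd)-h'(\x+\bd)|\lesssim\eta(1+\|\bd\|).
\]
\end{lemma}
\begin{proof}
Write $\z_i=\z_i(\x)$, $\bp_i=\z_i(\x+\bd)-\z_i$ and $\bq_i=\rho(\z_i+\bp_i)-\rho(\z_i)$, and similarly for $h'$. Then $\bp_1=W_1\bd$ and $\bp_{i+1}=W_{i+1}\bq_i$. Since $\|W_i\|\le2r$ and $\rho$ is Lipschitz, $\|\bp_i\|,\|\bq_i\|\lesssim\|\bd\|$.

The function $(z,p)\mapsto\rho(z+p)-\rho(z)$ is $\|\rho'\|_\infty$-Lipschitz in $p$, and $\|\rho''\|_\infty|p|$-Lipschitz in $z$. Applying this to each coordinate gives
\[
\|\bq_i-\bq_i'\|\le\|\rho'\|_\infty\|\bp_i-\bp_i'\|+\|\rho''\|_\infty\,\eta\,\|\bp_i\|.
\]
We also have $\|\bp_1-\bp_1'\|\le\eta\|\bd\|$ and $\|\bp_{i+1}-\bp_{i+1}'\|\le\eta\|\bq_i\|+2r\|\bq_i-\bq_i'\|$. By induction, $\|\bp_t-\bp_t'\|\lesssim\eta\|\bd\|$. The lemma follows because $h(\x+\bd)=\z_t+\bp_t$.
\end{proof}

From now on we denote
\[
n_\tau=\min\left\{d^2,\ dR^2(1+\tau^2)\right\}.
\]

\begin{theorem}\label{thm:cover}
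Let $\rho$ be strongly bounded and $\ch=\cn^\rho_{r,R}(W_1^0,\ldots,W_t^0)$. For $0\le\tau\le\sqrt d$ and $0<\epsilon\le1$,
\[
\log N^\tau(\ch,m,\epsilon)\le\tilde O(n_\tau)/\epsilon^2.
\]
\end{theorem}
\begin{proof}
Fix $A$, and let $\eta=c\epsilon/(1+\tau)$ for a small constant $c$. The map $\z_i$ belongs to $\cn^\rho_{r,R}(W_1^0,\ldots,W_i^0)$. For each $i$, record an $\eta$-approximation of $\z_i$ on $A$ from item 1 of Theorem \ref{thm:dg}, and the cell of $W_i-W_i^0$ from Lemma \ref{lem:spectral}. This takes $\tilde O(dR^2)/\eta^2$ bits. By Lemma \ref{lem:stable}, two networks with the same record differ by at most $\epsilon$ on $A+\ball_\tau$.

Alternatively, note that on $\ball_{2\sqrt d}$ every layer has norm $O(\sqrt d)$. Hence, knowing each weight up to $c\epsilon/d^{3/2}$ determines the network there up to $\epsilon$. This takes $O(d^2\log(2d/\epsilon))\le\tilde O(d^2)/\epsilon^2$ bits.
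\end{proof}

\section{Robust Sample Complexity of Neural Networks}

\begin{theorem}\label{thm:upper}
Fix $t$, $r$ and a strongly bounded $\rho$. Let $\ch=\cn^\rho_{r,R}(W_1^0,\ldots,W_t^0)$, and let $U\subset\ball_\tau$ with $\tau\le\sqrt d$. For every distribution $\cd$ with inputs in $\cx$,
\[
\E_{S\sim\cd^m}\rep^U_\cd(S,\ch)\le\tilde O\left(\sqrt{\frac{n_\tau}{m}}\right).
\]
With probability at least $1-p$, the same bound holds for $\rep^U_\cd(S,\ch)$ after adding $\sqrt{\ln(1/p)/m}$.
\end{theorem}

We state the lower bounds in terms of shattering.

\begin{definition}
Let $\ch^U=\{\x\mapsto\inf_{\bd\in U}h(\x+\bd):h\in\ch\}$. A set $A\subset\cx$ is {\em shattered} by $\ch^U$ if for every $f:A\to\{\pm1\}$ some $g\in\ch^U$ satisfies $f(\x)g(\x)\ge1$ on $A$. The largest size of a shattered set is denoted $\fat(\ch^U)$.
\end{definition}

\begin{theorem}\label{thm:lower}
There is a universal constant $r$ for which the following holds. Let $\rho$ be the sigmoid or the softplus, let $d$ be large enough, and let $t\ge3$, $R\ge1$ and $0\le\tau\le\sqrt d/\ln^2d$. There are matrices $W_1^0,\ldots,W_t^0$ of spectral norm at most $r$ such that $\ch=\cn^\rho_{r,R}(W_1^0,\ldots,W_t^0)$ satisfies
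\[
\fat(\ch^U)\gtrsim\frac{n_\tau}{\ln^{17}d}\qquad\text{for every $U$ with }\cube_\tau\subset U\subset\ball_\tau.
\]
The shattered set $A$ and the shattering networks do not depend on $U$. If $\tau\ge\ln^3d$, all these networks satisfy $h\ge1$ on $A$ itself.
\end{theorem}

The condition on $U$ covers the $\ell_p$ ball of radius $\tau d^{1/p-1/2}$ for every $2\le p\le\infty$. The theorem implies that both of our upper bounds are tight.

\begin{corollary}
In the setting of Theorem \ref{thm:lower} let $M=|A|=\tilde\Omega(n_\tau)$. Let $\cd$ be uniform on $A\times\{1\}$, and let $\ell(z,y)=\min\{1,\max\{0,1-yz\}\}$. Then:
\begin{enumerate}
\item $\log_2N^\tau(\ch,M,\frac12)\ge M$.
\item $\E_{S\sim\cd^m}\rep_\cd^U(S,\ch)\gtrsim\min\{1,\sqrt{M/m}\}$ for all $m$.
\item Suppose that $\tau\ge\ln^3d$. For every sample of size at most $M/2$, some $h\in\ch$ has zero empirical robust loss against $\ball_\tau$ and zero standard loss on $\cd$, while its robust error on $\cd$ against $\cube_\tau$ is at least $\frac12$.
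\end{enumerate}
\end{corollary}
\begin{proof}
Networks that realize different labelings are at uniform distance at least $2$ on $A+\ball_\tau$. This gives item 1. The indicator of every subset of $A$ is the robust loss of some network. Hence $\rep^U_\cd(S,\ch)$ is at least the total variation distance between $\cd$ and the empirical distribution. Its expectation is $\frac{M}{2m}\E|\mathrm{Bin}(m,\frac1M)-\frac mM|\gtrsim\min\{1,\sqrt{M/m}\}$. For item 3, label the sample by $1$ and the rest of $A$ by $-1$.
\end{proof}

A gap appears already at depth two, and also without special reference matrices.

\begin{theorem}\label{thm:two}
There is a universal constant $r$ for which the following holds. Let $\rho$ be the sigmoid or the softplus, let $d$ be large enough, and let $\ln^3d\le\tau\le\sqrt d/\ln^2d$.
\begin{enumerate}
\item There are $W_1^0,W_2^0$ of spectral norm at most $r$ such that $\ch=\cn^\rho_{r,1}(W_1^0,W_2^0)$ has $\fat(\ch^U)=\tilde\Omega(d\tau^2)$ whenever $\cube_\tau\subset U\subset\ball_\tau$.
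\item The class $\ch=\cn^\rho_{r,r}(0,0)$ has $\fat(\ch^{\cube_\tau})=\tilde\Omega(d\sqrt\tau)$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:upper}}
If two functions differ by at most $\epsilon$ on $\x+\ball_\tau$, their robust losses at $(\x,y)$ differ by at most $\epsilon$. By Theorem \ref{thm:cover}, the class of robust losses therefore has $\log N_\infty(\cdot,m,\epsilon)\le\tilde O(n_\tau)/\epsilon^2$. Item 3 of Theorem \ref{thm:dg} bounds the expectation. The high probability bound follows from McDiarmid's inequality, since one example changes $\rep^U_\cd(S,\ch)$ by at most $1/m$. \qed

\section{Proof of Theorems \ref{thm:lower} and \ref{thm:two}}

In this section $\rho$ is the sigmoid or the softplus, all constants are universal, and $d$ is large. We assume that $\tau\le\sqrt d/L^2$, where
\[
L=\ln d,\qquad\Lambda=\lceil L^2\rceil.
\]
We first build the verifier as a Boolean formula, and then turn it into neurons. This gives Theorem \ref{thm:two}. To get the dependence on $R$, we then add a layer that retrieves one of many stored words.

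\subsection{A Formula that Verifies One Bit}

In the following lemma, $f$ is a table of bits that the network stores, $\ba$ is an address in the table, and $\y$ is the adversary's proof that $f(\ba)=-1$. The weights of the clauses will become outgoing weights of neurons. This is why their Euclidean norm has to be bounded.

A {\em padding} of a word $\bc\in\{\pm1\}^k$ is a word $(\bp,\bp\bc)\in\{\pm1\}^{2k}$, for some $\bp\in\{\pm1\}^k$. If $\bp$ is uniform, each half of the padding is uniform. We will use this to keep the spectral norm of the stored data small.

\begin{lemma}\label{lem:formula}
There are constants $q$ and $0<\theta<1$ such that for every $k=2^n\ge2$ there are
\begin{itemize}
\item an integer $\nu$ with $k/(2n^2)\le2^\nu\le k$,
\item a map $\Enc$ from functions $f:\{\pm1\}^\nu\to\{\pm1\}$ to $\{\pm1\}^k$, and
\item a CNF formula in variables $\ba\in\{\pm1\}^\nu$, $\y\in\{\pm1\}^{4k}$, with a weight $\omega_C>0$ on each clause $C$,
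\end{itemize}
with the following properties. There are at most $qk$ clauses, each with at most $q$ literals. Each $y_j$ appears in at most $q$ clauses, and $\sum_C\omega_C^2\le q$. For every $f$, every $\ba$ and every padding $\bw$ of $\Enc(f)$:
\begin{enumerate}
\item If $f(\ba)=-1$, there is $\y$ that starts with $\bw$ such that $(\ba,\y)$ satisfies all the clauses.
\item If $f(\ba)=1$, then for every $\y$, either $(\ba,\y)$ violates clauses of total weight at least $\theta$, or $\y$ disagrees with $\bw$ on at least a $\theta$ fraction of the first $2k$ coordinates.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $j_1=n$ and $j_{i+1}=\lfloor3j_i/5\rfloor$, stopping when $0$ is reached. Let $J$ be the set of positive terms. Then $|J|\le1+\log_{5/3}n\le1+2\log_2n$. We index the address bits by $[n]\setminus J$, so $\nu=n-|J|$ has the required size.

{\em The encoding.} For a function $f$ of the bits $(a_i)_{i\in[j]\setminus J}$ we define a word $\Enc_j(f)$ of length $2^j$. For $j=0$, $f$ is a single bit and $\Enc_0(f)=f$. For $j\in[n]\setminus J$, let $\Enc_j(f)$ be the concatenation of $\Enc_{j-1}(f|_{a_j=1})$ and $\Enc_{j-1}(f|_{a_j=-1})$. For $j\in J$, let it be a codeword of $\Gamma_{2^j}$ whose first half is $\Enc_{j-1}(f)$. Put $\Enc=\Enc_n$.

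{\em The formula.} The vector $\y$ consists of registers $\y^{n+1},\y^n,\ldots,\y^0$, where $\y^j$ has length $2^j$, and of one unused variable. We impose the following constraints, one for each scalar equation.
\begin{itemize}
\item Level $n+1$: $\y^n$ is the point-wise product of the two halves of $\y^{n+1}$.
\item Level $j\in J$: $\y^j$ satisfies the parity checks of $\Gamma_{2^j}$, and $\y^{j-1}$ is its first half.
\item Level $j\in[n]\setminus J$: $\y^{j-1}$ is the first half of $\y^j$ if $a_j=1$, and the second half otherwise.
\item Level $0$: $\y^0=-1$.
\end{itemize}
Each constraint involves $O(1)$ variables, and each coordinate of $\y$ is involved in $O(1)$ constraints. Write each constraint of level $j$ as $O(1)$ clauses of weight $2^{-3j/5}$. Then $\sum_C\omega_C^2\lesssim\sum_j2^j2^{-6j/5}\lesssim1$.

Define the {\em true registers} by $\bc^{n+1}=\bw$ and, for $j\le n$, $\bc^j=\Enc_j(f_j)$, where $f_j$ is obtained from $f$ by fixing the address bits above $j$ according to $\ba$. They satisfy all the constraints of positive level, and $\bc^0=f(\ba)$. This proves item 1.

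{\em Soundness.} Let $\theta=\beta/4$, and suppose that $\y$ satisfies neither alternative of item 2. We show that $f(\ba)=-1$. Let $V_j$ be the number of violated constraints of level $j$, and let $e_j$ be the Hamming distance between $\y^j$ and $\bc^j$. We have three inequalities:
\[
\sum_{i\le j}V_i\le\theta2^{3j/5},\qquad e_{j-1}\le e_j+V_j,\qquad e_j\le V_j\ \text{ if $j\in J$ and }e_j\le\beta2^j.
\]
The first follows from the choice of weights. The second holds because a coordinate of $\y^{j-1}$ can be wrong only if its constraint is violated or one of its sources in $\y^j$ is wrong, and different coordinates have disjoint sources. The third is Lemma \ref{lem:code}, as $\bc^j$ is a codeword.

We claim that $e_{j_i}\le\beta2^{j_i}$ for all $i$. For $i=1$ we have $e_n\le e_{n+1}+V_{n+1}\le2\theta k+2\theta k=\beta2^n$. If the claim holds for $j_i>0$, then $e_{j_i}\le V_{j_i}$, and so
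\[
e_{j_{i+1}}\le V_{j_i}+\sum_{j\le j_i}V_j\le2\theta\,2^{3j_i/5}\le4\theta\,2^{j_{i+1}}=\beta2^{j_{i+1}}.
\]
At the last step we get $e_0\le\beta<1$, so $\y^0=f(\ba)$. Also $V_0\le\theta<1$, so $\y^0=-1$.
\end{proof}

\subsection{From the Formula to Neurons}

Since there are no bias terms, the first layer has to take its constant from an input coordinate, which the adversary can perturb. We denote this approximate constant by $\kappa\in[\frac12,\frac32]$. Define
\[
s_\kappa(u)=\begin{cases}\rho(u)&\text{for the sigmoid,}\\ \rho(u+\kappa/2)-\rho(u-\kappa/2)&\text{for the softplus.}\end{cases}
\]
If $u$ and $\kappa$ are linear functions of a layer, then $s_\kappa(u)$ costs at most two neurons in the next layer. In the softplus case, $s_\kappa(u)$ is the integral of the sigmoid over $[u-\kappa/2,u+\kappa/2]$. Hence, in both cases:
\begin{itemize}
\item $s_\kappa$ is positive and increasing, $s_\kappa(u)\lesssim e^u$, $s_\kappa(0)\ge\frac14$, and $s_\kappa(u)+s_\kappa(-u)=2s_\kappa(0)$.
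\item $s_\kappa'$ is even, and decreases strictly to $0$ on $[0,\infty)$.
\item The partial derivatives of orders $1,2,3$ in $(u,\kappa)$ are bounded.
\end{itemize}

\paragraph{The penalty.} Let $\ba,\y$ now be real vectors. For a clause $C$ with $j$ literals, let $l_1,\ldots,l_j$ be the corresponding coordinates of $(\ba,\y)$, with the sign reversed for negated literals. Put $\kappa_C=(1-1/j)\kappa$ and
\[
P_C=s_\kappa\Big(-\Lambda\sum_{i}(l_i+\kappa_C)\Big)+\sum_i\Big[s_\kappa\big(\Lambda(l_i+\kappa_C)\big)-s_\kappa\big(\Lambda(l_i-\kappa_C)\big)\Big].
\]
Define $\Pen_\kappa(\ba,\y)=5\sum_C\omega_CP_C$.

\begin{lemma}\label{lem:pen}
Let $k\le d$. Then $\Pen_\kappa(\ba,\y)$ is at least the total weight of the clauses violated by $(\sign\,\ba,\sign\,\y)$. If $(\ba,\y)$ is a $\pm1$ assignment that satisfies all the clauses, then $\Pen_1(\ba,\y)\le1/L$.
\end{lemma}
\begin{proof}
The first term of $P_C$ and all the brackets are non-negative. Suppose that $C$ is violated, so that all $l_i\le0$. If all $l_i\le-\kappa_C$, the first term is at least $\frac14$. Otherwise $j\ge2$, $\kappa_C\ge\frac14$, and some $l_i$ lies in $(-\kappa_C,0]$. Its bracket is at least $\frac14-s_\kappa(-\Lambda/4)\ge\frac15$.

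For a satisfying $\pm1$ assignment and $\kappa=1$ we have $\sum_i(l_i+\kappa_C)\ge1$, so the first term is at most $s_1(-\Lambda)$. By the symmetry of $s_1$, each bracket is at most $s_1(-\Lambda/j)$. Thus $\Pen_1\lesssim ke^{-\Lambda/q}=o(1/L)$.
\end{proof}

\paragraph{The score.} We use a variant of the usual four-neuron multiplication gate (see \cite{LTR}). The function $u\mapsto s_1'(u-1)-s_1'(u+1)$ is odd, positive for $u>0$, and vanishes at infinity. Let $P$ be its maximum, attained at $\lambda>0$. Define
\[
\mu_\kappa(y,z)=\frac1{2P}\sum_{\sigma,\sigma'\in\{\pm1\}}\sigma\sigma'\,s_\kappa(\sigma\lambda y+\sigma'z-\kappa),\qquad
\pi(y)=\frac{s_1'(\lambda y-1)-s_1'(\lambda y+1)}{P}.
\]
Then $\pi$ is odd, $y\pi(y)\ge0$ and $|\pi|\le\pi(1)=1$. The function $\mu_\kappa$ is odd in each of $y$ and $z$, and $\partial_z\mu_1(y,0)=\pi(y)$. Since $\mu_\kappa(y,0)=0$, the bounds on the derivatives of $s_\kappa$ give
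\begin{equation}\label{eq:mu}
|\partial_z\mu|\lesssim1,\qquad|\partial_y\mu|+|\partial_\kappa\mu|\lesssim|z|,\qquad|\mu_1(y,z)-\pi(y)z|\lesssim|z|^3.
\end{equation}
For $\bv\in\reals^{2k}$ let $\Sc_\kappa(\y,\bv)=(2k)^{-1/2}\sum_{j\le2k}\mu_\kappa(y_j,v_j)$. Fix $\bw\in\{\pm1\}^{2k}$. Replacing $\bv$ by $\bw/\sqrt{2k}$, then $\kappa$ by $1$, and using \eqref{eq:mu}, we get that for all $\y$,
\begin{equation}\label{eq:score}
\Big|\Sc_\kappa(\y,\bv)-\frac1{2k}\sum_{j\le2k}w_j\pi(y_j)\Big|\lesssim\Big\|\bv-\frac{\bw}{\sqrt{2k}}\Big\|+|\kappa-1|+\frac1k.
\end{equation}

\paragraph{The verifier.} To carry a value through a layer we use $\chi(u)=\frac{\rho(u)-\rho(-u)}{\rho(1)-\rho(-1)}$. It is odd, increasing and Lipschitz, and $\chi(1)=1$. Our networks of depth two and three will compute
\begin{align*}
G_2&=\frac4\theta\,\Pen_\kappa(\ba,\y)+\frac4\theta\big(1-\Sc_\kappa(\y,\bv)\big)-2,\\
G_3&=4\chi\Big(\frac{\Pen_\kappa(\ba,\y)}\theta\Big)+\frac4\theta\big(1-\Sc_1(\chi(\y),\bv)\big)-2.
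\end{align*}

\begin{lemma}\label{lem:verifier}
Let $k$ be a power of two with $L/2\le k\le d$, and let $\bw$ be a padding of $\Enc(f)$. Suppose that $|\kappa-1|\lesssim1/L$ and $\|\bv-\bw/\sqrt{2k}\|\lesssim1/L$. Then for $G\in\{G_2,G_3\}$:
\begin{enumerate}
\item If $f(\sign\,\ba)=1$, then $G\ge1$ for every $\y\in\reals^{4k}$.
\item If $\kappa=1$, $\ba\in\{\pm1\}^\nu$ and $f(\ba)=-1$, then $G\le-1$ for some $\y\in\{\pm1\}^{4k}$.
\item If $\y=0$, then $G\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first term of $G$ is always non-negative. Let $\varphi$ be the fraction of $j\le2k$ with $\sign(y_j)\ne w_j$. For such $j$, both $w_j\pi(y_j)$ and $w_j\pi(\chi(y_j))$ are non-positive. By \eqref{eq:score}, the second term of $G$ is therefore at least $4\varphi/\theta-O(1/L)$.

In item 1, Lemmas \ref{lem:formula} and \ref{lem:pen} show that $\Pen_\kappa\ge\theta$ or $\varphi\ge\theta$. Either way, $G\ge2-O(1/L)$. In item 2, take the satisfying assignment of Lemma \ref{lem:formula}. By Lemma \ref{lem:pen} and \eqref{eq:score}, the first two terms are $O(1/L)$. In item 3 the score is $0$, and so $G\ge4/\theta-2$.
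\end{proof}

\subsection{The Inputs}\label{sec:inputs}

Let $k$ and $T$ be powers of two, and let $D,T\le d/8$. Let $H$ be the $T\times T$ Walsh matrix. Its rows and columns are indexed by $\mathbb F_2^{\log_2T}$, which we identify with $[T]$, and $H_{bg}=(-1)^{\langle b,g\rangle}$.

We reserve disjoint blocks of input coordinates, $x^{\rm con},\x^{\rm adr},\x^{\rm col},\x^{\rm gate}$, of sizes $1,\nu,D,T$, and read them as
\[
\kappa=\frac{2x^{\rm con}}{\sqrt d},\qquad\ba=\frac{L\,\x^{\rm adr}}{\sqrt d},\qquad\bxi=\frac{2\,\x^{\rm col}}{\sqrt d},\qquad\bg=\frac{2\sqrt T\,\x^{\rm gate}}{\sqrt d}.
\]
For $i\in[D]$, $b\in[T]$ and $\ba\in\{\pm1\}^\nu$, let $\x_{i,b,\ba}$ be the point with $\kappa=1$, address $\ba$, $\bxi=\be_i$, $\bg=(H_{bg})_g$, and zeros elsewhere. Its squared norm is $3d/4+\nu d/L^2\le d$. These $DT2^\nu$ points form the set $A$ that we shatter. A perturbation in $\ball_\tau$ does not change the signs of $\ba$, and its effect on the other blocks satisfies
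\begin{equation}\label{eq:noise}
|\Delta\kappa|,\ \|\Delta\bxi\|,\ \|\Delta\bg\|/\sqrt T\ \le\ 2\tau/\sqrt d\ \le\ 2/L^2.
\end{equation}

Whenever the verifier is used we will have $k\le\tau^2/L^4$. In that case we reserve $4k$ further groups of $\lfloor d/(8k)\rfloor$ coordinates each. We let $y_j$ be $\sqrt d/\tau$ times the average of the $j$th group. The points of $A$ have $\y=0$. A perturbation in $\cube_\tau$ can produce any $\y\in\{\pm1\}^{4k}$ without touching the other blocks. The linear map $\x\mapsto\y$ has norm at most $4\sqrt k/\tau$.

Consider the $O(k)$ neurons that compute $\Pen_\kappa(\ba,\y)$, $\chi(\y)$ and $\Sc_\kappa(\y,\bv)$, and leave aside their dependence on $\bv$. Each reads $O(1)$ coordinates of $(\kappa,\ba,\y)$ with coefficients $O(\Lambda)$, and each $y_j$ is read $O(1)$ times. The weights that read $\kappa$ and $\ba$ have Frobenius norm $O(\Lambda L\sqrt{k/d})=O(1)$. Altogether, the incoming weights of these neurons have
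\begin{equation}\label{eq:weights}
\text{spectral norm }O(1+\Lambda\sqrt k/\tau)=O(1)\quad\text{and Frobenius norm }O(1+\Lambda k/\tau).
\end{equation}
Both $\Pen$ and $\Sc$ are linear combinations of their neurons, with coefficient vectors of norm $O(1)$. Finally, a neuron with zero incoming weights outputs $\rho(0)\ne0$. This provides exact constants to all layers after the first.

\subsection{Shattering with Depth Two}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $T=1$. A labeling of $A$ is a sequence of functions $f_1,\ldots,f_D$ on $\{\pm1\}^\nu$. Choose independent uniform paddings $\bw^i$ of $\Enc(f_i)$, and let $V$ be the matrix with columns $\bw^i/\sqrt{2k}$. Applying Lemma \ref{lem:chernoff} to the top and bottom halves of $V$, we can fix the paddings so that $\|V\|^2\lesssim D/k+L$.

The network is $G_2$ with $\bv=V\bxi$. It has one hidden layer of $O(k)$ neurons, and output weights of norm $O(1)$. Only the weights on $\x^{\rm col}$ depend on the labeling, and their Frobenius norm is $O(\sqrt{D/d})$. At $\x_{i,1,\ba}+\bd$ with $\bd\in\ball_\tau$,
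\begin{equation}\label{eq:two}
\Big\|\bv-\frac{\bw^i}{\sqrt{2k}}\Big\|\lesssim\|\bd^{\rm col}\|\sqrt{\frac{D}{kd}}+\tau\sqrt{\frac Ld}.
\end{equation}
If the right-hand side is $O(1/L)$ on $U$, then Lemma \ref{lem:verifier} shows that the network realizes the labeling. The second term is always at most $1/L$.

For item 1, let $k$ be the largest power of two not exceeding $\tau^2/L^4$, and let $D=\lfloor d/L^6\rfloor$. The first term of \eqref{eq:two} is $O(1/L)$ on $\ball_\tau$. Put all the weights that do not depend on the labeling into the reference matrices. By \eqref{eq:weights} these have spectral norm $O(1)$, and the remaining weights have Frobenius norm $o(1)$. We have shattered $D2^\nu=\tilde\Omega(d\tau^2)$ points.

For item 2, let $k$ be the largest power of two not exceeding $\tau/L^2$, and let $D=\lfloor d\sqrt k/(\tau L)\rfloor$. On $\cube_\tau$ we have $\|\bd^{\rm col}\|\le\tau\sqrt{D/d}$, so the first term of \eqref{eq:two} is at most $\tau D/(d\sqrt k)\le1/L$. By \eqref{eq:weights}, the whole network now has Frobenius norm $O(1)$. We have shattered $D2^\nu=\tilde\Omega(dk^{3/2}/\tau)=\tilde\Omega(d\sqrt\tau)$ points.
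\end{proof}

\subsection{Shattering with Depth Three}

With Frobenius budget $R$ there is room for about $R^2$ words in each column. Switching off all the words but one, and then summing, would require spectral norm about $R$. We avoid this by storing the Walsh transform of the words, and using the gates $\bg$ to invert it. Given a matrix $Z$ with $D$ columns and with rows indexed by $(g,j)\in[T]\times[2k]$, let
\begin{equation}\label{eq:v}
v_j=\sqrt{\frac\Lambda T}\sum_{g\in[T]}\mu_\kappa\big(\gamma_g,(Z\bxi)_{gj}\big),\qquad j\in[2k].
\end{equation}

\begin{lemma}\label{lem:store}
Suppose that $(k+\tau^2)T\lesssim d/L^3$ and $(k+\tau^2)D\lesssim kd/L^2$. For any words $\bc^{i,b}\in\{\pm1\}^k$, $i\in[D]$, $b\in[T]$, there are paddings $\bw^{i,b}$ and a matrix $Z$ such that
\[
\Lambda\|Z\|_F^2\le4DT,\qquad\Lambda\|Z\|^2\lesssim D/k+TL,
\]
and such that $\|\bv-\bw^{i,b}/\sqrt{2k}\|\lesssim1/L$ on $\x_{i,b,\ba}+\ball_\tau$, for all $i,b,\ba$.
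\end{lemma}
\begin{proof}
The odd function $z\mapsto\mu_1(1,z)$ has derivative $1$ at zero. Hence there are a constant $u_0>0$ and an odd $2$-Lipschitz function $\phi:\reals\to\reals$ with $\mu_1(1,\phi(u))=u$ for $|u|\le u_0$. Choose the paddings independently and uniformly, and set
\[
u_{gj,i}=\frac1{\sqrt{2k\Lambda T}}\sum_{b}H_{bg}w_j^{i,b},\qquad Z_{gj,i}=\phi(u_{gj,i}).
\]
By Parseval's identity, $\sum_{g,j}u_{gj,i}^2=T/\Lambda$. So every column of $Z$ has squared norm at most $4T/\Lambda$, which gives the Frobenius bound. By Hoeffding's inequality, $\Pr(|u_{gj,i}|>u_0)\le2e^{-u_0^2\Lambda}$. There are at most $d^2$ entries, so with probability $1-o(1)$ all of them satisfy $|u_{gj,i}|\le u_0$.

{\em The spectral norm.} Restrict $j$ to one half of $[2k]$. The signs $w_j^{i,b}$ are then independent and uniform. We claim that distinct entries of a column of $Z$ are orthogonal random variables. Entries with different $j$ are independent, and they have mean zero since $\phi$ is odd. For the same $j$ and $g\ne g'$, choose $b_0$ with $H_{b_0g}H_{b_0g'}=-1$. Replacing $(w_j^{i,b})_b$ by $(w_j^{i,b+b_0})_b$ preserves the distribution and multiplies $u_{gj,i}$ by $H_{b_0g}$. It therefore reverses the sign of $Z_{gj,i}Z_{g'j,i}$, which proves the claim.

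Also $\E Z_{gj,i}^2\le2/(k\Lambda)$. Lemma \ref{lem:chernoff}, applied to each half, gives $\Lambda\E\|Z\|^2\lesssim D/k+TL$. By Markov's inequality we can fix paddings for which the spectral bound holds and all $|u_{gj,i}|\le u_0$.

{\em Retrieval.} At the point $\x_{i,b,\ba}$, since $\mu_1$ is odd in its first argument,
\[
v_j=\sqrt{\frac\Lambda T}\sum_gH_{bg}u_{gj,i}=\frac{w_j^{i,b}}{\sqrt{2k}}.
\]
We apply a perturbation in two steps. First we change $\kappa$ and $\bg$. By \eqref{eq:mu}, \eqref{eq:noise} and Cauchy--Schwarz,
\[
|\Delta v_j|\lesssim\sqrt{\frac\Lambda T}\sum_g\big(|\Delta\gamma_g|+|\Delta\kappa|\big)|Z_{gj,i}|\lesssim\tau\sqrt{\frac\Lambda d}\Big(\sum_gZ_{gj,i}^2\Big)^{1/2}.
\]
Thus $\|\Delta\bv\|\lesssim\tau\sqrt{T/d}\lesssim1/L$. Next we change $\bxi$. Since $|\partial_z\mu|\lesssim1$, this moves $\bv$ by at most a constant times
\[
\sqrt\Lambda\,\|Z\Delta\bxi\|\lesssim\frac\tau{\sqrt d}\sqrt{\frac Dk+TL}\lesssim\frac1L.\qedhere
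\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to treat $t=3$. Indeed, replacing $h$ by $\chi\circ h$ adds a layer, keeps the spectral norms bounded by a universal constant, and preserves the inequalities $h\ge1$ and $h\le-1$.

{\em Parameters.} If $\tau\ge L^3$, let $k$ be the largest power of two not exceeding $\tau^2/L^4$, and take $\nu$ from Lemma \ref{lem:formula}. Otherwise let $k=1$ and $\nu=0$. In both cases
\[
(1+\tau^2)/L^6\lesssim2^\nu\le k\le1+\tau^2.
\]
Let $D=\lfloor d/L^8\rfloor$, and let $T$ be the largest power of two not exceeding $\min\{R^2,\ d/((1+\tau^2)L^3)\}$. This minimum is at least $1$. The assumptions of Lemma \ref{lem:store} hold, and
\[
|A|=DT2^\nu\gtrsim\frac d{L^8}\cdot\min\Big\{R^2,\frac{d}{(1+\tau^2)L^3}\Big\}\cdot\frac{1+\tau^2}{L^6}\ge\frac{n_\tau}{L^{17}}.
\]

{\em The storage neurons.} The first hidden layer contains $\Lambda$ copies of each of the $2kT$ gates $\mu_\kappa$ in \eqref{eq:v}. This takes $O(k\Lambda T)=O(d/L)$ neurons. Each $v_j$ is a combination of its own $O(\Lambda T)$ neurons, with coefficients $O(1/\sqrt{\Lambda T})$. Hence the map from the first hidden layer to $\bv$ has norm $O(1)$.

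The weights by which these neurons read $\kappa$ and $\bg$ have spectral norm $O(\sqrt{k\Lambda T/d})=O(1)$. Let $\Delta$ be the matrix of weights by which they read $\x^{\rm col}$. By Lemma \ref{lem:store},
\[
\|\Delta\|_F^2\lesssim\frac{\Lambda\|Z\|_F^2}d\lesssim\frac{DT}d=o(R^2),\qquad\|\Delta\|^2\lesssim\frac{\Lambda\|Z\|^2}d=o(1).
\]
The matrix $\Delta$ will be the only part of the network that depends on the labeling. All other weights go into the reference matrices, so the network belongs to $\ch$.

{\em The case $\tau\ge L^3$.} A labeling of $A$ is a family of functions $f_{i,b}$ on $\{\pm1\}^\nu$. Apply Lemma \ref{lem:store} to the words $\Enc(f_{i,b})$, and let the network compute $G_3$.

To the first hidden layer we add the $O(k)$ neurons of $\Pen_\kappa(\ba,\y)$ and $\chi(\y)$, and $2k$ constant neurons. By \eqref{eq:weights}, $\|W_1^0\|=O(1)$. The second hidden layer contains the two neurons of $\chi(\Pen_\kappa/\theta)$, one constant neuron, and the $2k$ gates $\mu_1(\chi(y_j),v_j)$. Each gate uses its own constant neuron from the first layer, so different gates read disjoint sets of neurons. Hence $\|W_2^0\|=O(1)$. The output layer has $O(k)$ weights of size $O(1/\sqrt k)$ and three of size $O(1)$, so $\|W_3^0\|=O(1)$. Both hidden layers have fewer than $d$ neurons.

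By Lemma \ref{lem:store} and \eqref{eq:noise}, the assumptions of Lemma \ref{lem:verifier} hold throughout $\x_{i,b,\ba}+\ball_\tau$, with $f=f_{i,b}$. If the label of $\x_{i,b,\ba}$ is $1$, then $G_3\ge1$ on this whole ball. If the label is $-1$, a perturbation in $\cube_\tau$ writes the proof $\y$, leaves $\kappa$ and $\ba$ unchanged, and makes $G_3\le-1$. At $\x_{i,b,\ba}$ itself we have $\y=0$, and so $G_3\ge1$.

{\em The case $\tau<L^3$.} Here no proof is needed. Apply Lemma \ref{lem:store} with the labels $c^{i,b}\in\{\pm1\}$ as words of length one. On the ball around the point indexed by $(i,b)$ we have $\sqrt2\,\bv=(p,pc^{i,b})+O(1/L)$ for some sign $p$. Let the second hidden layer and the output compute
\[
\frac2{u_0}\,\mu_1\big(\sqrt2\,v_1,\ \sqrt2\,\phi(u_0)\,v_2\big),
\]
using one constant neuron in the first layer and weights of norm $O(1)$. Since $\mu_1$ is odd in each argument, \eqref{eq:mu} shows that this equals $2c^{i,b}+O(1/L)$ on the whole ball.
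\end{proof}

\section{Future Work}

The reference matrices in Theorem \ref{thm:lower} are built to contain a verifier. We do not know the right bound around a Gaussian initialization. Around zero, with constant Frobenius norms and $\ell_\infty$ perturbations, our results leave a gap between $d\sqrt\tau$ and $d\tau^2$. At depth two, the joint dependence on $R$ and $\tau$ is also open.

It would be interesting to treat other perturbation sets, such as $\ell_1$ balls. Our proof suggests that the factor $\tau^2$ should in general be replaced by the number of bits that the adversary can write into the input at constant amplitude.

Finally, the bad networks in our construction spend their norm on words that serve only the adversary. Does adversarial training with weight decay, or any other rule that outputs a network in the class, avoid the factor $\tau^2$?

\end{document}
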